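# Lifted Inference with Tree Axioms by Deleting a Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence on the domain $\{1,\dots,n\}$. Van Bremen and Kuželka proved that it takes time polynomial in $n$ for every fixed sentence of $\mathbf C^2$, the two-variable fragment with counting quantifiers, even when one binary relation is required to form a tree. We give a short, self-contained proof of their theorem from a single recurrence: delete a root, declare its neighbours to be roots, and update the number of witnesses each remaining element needs. The proof uses no determinants, Skolemization, interpolation or elimination of counting quantifiers. It also covers cardinality constraints and the directed and binary versions of the axiom.

## 1. Introduction

In *weighted first-order model counting* (WFOMC), each predicate of a sentence has one weight for its true ground atoms and another for its false ones. The task is to sum the weights of all models on a domain of size $n$. A sentence is *domain-liftable* if this can be done in time polynomial in $n$. Every sentence of the two-variable fragment $\mathbf{FO}^2$ is domain-liftable [2, 3, 4], and so is every sentence of its extension $\mathbf C^2$ by counting quantifiers [5].

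Van Bremen and Kuželka [1, Theorem 5] showed that a $\mathbf C^2$ sentence stays domain-liftable after adding one *tree axiom*, which says that a distinguished binary relation forms a tree. Their proof passes through a chain of reductions. Counting quantifiers become cardinality constraints, which are removed by interpolation. Existential quantifiers are removed using negative weights. The remaining sum is evaluated by the matrix-tree theorem, after contracting the edges that the sentence forces.

In this paper we prove the same theorem without any of these steps. Mark one element as the root and build a model by repeatedly deleting a marked element, choosing at that moment its relations to all remaining elements. Its tree neighbours must be unmarked, and they become marked. Each remaining element needs to remember only its mark, the atoms it satisfies on its own, and a few bounded counters. There are constantly many such states, so there are polynomially many subproblems up to renaming.

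The proof consists of four elementary lemmas, all proved below. It assumes no earlier liftability result, not even the one for $\mathbf{FO}^2$.

## 2. Related Work

We know of two proofs of the theorem besides that of [1]. Malhotra, Bizzaro and Serafini [6] count connected models by a splitting recurrence that subtracts the disconnected ones, and obtain trees by fixing the number of edges. Kuang, Kuželka, Wang and Wang [7] compute a polynomial that records the number of components, using dynamic programming and interpolation. Both approaches cover other axioms as well. Like [1], both work with universal two-variable sentences and reach $\mathbf C^2$ through the reductions of [3, 5].

The ingredients of our proof have earlier sources.

- Removing one element at a time is *domain recursion* [2], which Tóth and Kuželka [8] used for the linear order axiom.
- Keeping residual witness counts in the state of an element comes from the sampler of Wang, Pu, Wang and Kuželka [9]. Sun et al. [10] and Zou et al. [11] use witness counters to count the models of $\mathbf C^2$ sentences directly. These are the closest works to ours, and our treatment of quantifiers is a variant of theirs.
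- Lemma 1 is a normal form in the style of Scott (see [12] and, for a similar form, [11]).
- Deleting a root and promoting its neighbours is the step in a classical inductive proof of Cayley's formula [13], which Aigner and Ziegler [14] attribute to Riordan and Rényi.

Our contribution is the observation that root deletion and domain recursion can be *the same step*, provided the element to delete is chosen by its state rather than by its name. The tree axiom then costs one bit per element and needs no counting argument of its own. We have not found this proof in the literature.

Zou et al. [15] count coloured graphs of bounded treewidth that satisfy a monadic second-order sentence. Their setting differs from ours, in which the relations other than the tree may be dense.

## 3. Background

### 3.1. First-order Logic

#### 3.1.1. Preliminaries

We use first-order logic without constants or function symbols, over domains $[n]=\{1,\dots,n\}$ with $n\ge1$. Equality is allowed. Formulas of $\mathbf C^2$ use only the variables $x$ and $y$, which may be requantified. They may contain $\forall$, $\exists$ and $\exists^{\bowtie k}$, where $k\in\mathbb N$ and $\bowtie\in\{<,\le,=,\ge,>\}$.

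#### 3.1.2. WFOMC

**Definition 1.** Let $w,\bar w$ assign real numbers to predicates. A true atom with predicate $P$ has weight $w(P)$, and a false one has weight $\bar w(P)$. The weight of a structure is the product of the weights of all its ground atoms. The sum of the weights of the models of $\xi$ on $[n]$ is written $\mathsf{WFOMC}(\xi,n,w,\bar w)$.

A *cardinality constraint* $|P|\bowtie c$ restricts this sum to models in which the number of true atoms of $P$ is $\bowtie c$.

We call $\xi$ *domain-liftable* if, for fixed $\xi$ and fixed weights, the sum can be computed in time polynomial in $n$. For real weights we count arithmetic operations, and for rational weights we count bit operations.

#### 3.1.3. Cells and Tables

A *cell* is a truth assignment to the atoms whose only variable is $x$, such as $P(x)$ and $R(x,x)$. A *table* is a truth assignment to the atoms containing both $x$ and $y$, such as $R(x,y)$ and $R(y,x)$. Equality atoms are excluded from both. The weight $W(\cdot)$ of a cell or table is the product of the weights of its atoms.

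A structure gives a cell to each element and a table to each pair $(a,b)$ of distinct elements. The table of $(b,a)$ is that of $(a,b)$ with the variables exchanged, and has the same weight. Two cells and the table between them determine the truth of every quantifier-free formula at $(a,b)$ and at $(b,a)$.

**Remark 1.** We may regard a structure as a free choice of one cell per element and one table per unordered pair, with weight the product of their weights. This is literally true for unary and binary predicates. Nullary predicates are removed by summing over their truth values. A ground atom with three or more distinct arguments cannot affect a two-variable sentence, so such atoms contribute only the factor $\prod_P(w(P)+\bar w(P))^{e_P}$, where $e_P$ is their number for the predicate $P$.

#### 3.1.4. Normal Form

**Lemma 1.** *For every $\eta\in\mathbf C^2$ there is a sentence*

$$\eta'=\forall x\,\alpha(x)\ \wedge\ \bigwedge_{i=1}^m\forall x\,\bigl(P_i(x)\leftrightarrow\exists^{\ge k_i}y\ \psi_i(x,y)\bigr),\tag{1}$$

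*with $\alpha,\psi_i$ quantifier-free and $P_i$ fresh, such that forgetting the $P_i$ is a bijection from the models of $\eta'$ on $[n]$ to those of $\eta$.*

*Proof.* Express all quantifiers by Boolean connectives and quantifiers of the form $\exists^{\ge k}$. While a quantifier remains, take an innermost quantified subformula. Up to exchanging the variables, it is $\exists^{\ge k_i}y\,\psi_i(x,y)$ with $\psi_i$ quantifier-free. Replace it by $P_i(x)$, or by $P_i(y)$ if the variables were exchanged, and record the $i$-th equivalence in (1). Do this even if the subformula has no free variable.

Each $P_i$ is defined from earlier predicates, so every structure has exactly one expansion satisfying the equivalences. In that expansion the replacements preserve truth under every assignment. Hence the final quantifier-free formula $\beta(x,y)$ has the truth value of $\eta$ under every assignment. Take $\alpha(x)=\beta(x,x)$. ∎

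Fresh predicates always receive the weights $w=\bar w=1$, so the bijection preserves weights.

### 3.2. Graph Theory

Graphs are simple and undirected. For a set $M$ of vertices, call a graph an *$M$-forest* if each of its components is a tree containing exactly one vertex of $M$. Thus a $\{v\}$-forest is just a tree, and the only $\emptyset$-forest is the graph with no vertices.

**Lemma 2.** *Let $v\in M$ have neighbourhood $N$ in $G$, and put $M'=(M\setminus\{v\})\cup N$. Then $G$ is an $M$-forest if and only if $N\cap M=\emptyset$ and $G-v$ is an $M'$-forest.*

*Proof.* If $G$ is an $M$-forest, the tree containing $v$ has no other vertex of $M$, so $N\cap M=\emptyset$. Deleting $v$ splits this tree into subtrees, each containing exactly one vertex of $N$, and leaves the other trees unchanged.

Conversely, if $G-v$ is an $M'$-forest, the vertices of $N$ lie in distinct trees. If also $N\cap M=\emptyset$, these trees contain no vertex of $M$. Restoring $v$ joins them into one tree whose only vertex in $M$ is $v$, and again leaves the other trees unchanged. ∎

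## 4. Approach

We first treat undirected trees. The directed and binary axioms of [1] then follow by short encodings.

### 4.1. Trees

**Definition 2.** A structure satisfies $\mathsf{Tree}(R)$ if $R$ is irreflexive and symmetric and is the edge relation of a tree on the whole domain. It satisfies $\mathsf{Tree}(R,\mathit{Leaf})$ if, in addition, $\mathit{Leaf}$ holds exactly at the vertices of degree one.

Fix a sentence of the form (1) whose vocabulary contains $R$. In a structure, say that distinct elements $a,b$ are *neighbours* if $R(a,b)\vee R(b,a)$ holds. Say that $b$ is an *$i$-witness* of $a$ if $b\ne a$ and $\psi_i(a,b)$ holds.

A *state* consists of a cell, a *demand* $d_i\in\{0,\dots,k_i\}$ for each $i\in[m]$, and a bit saying whether the element is *marked*. Let $S$ be the set of states and $T$ the set of tables. Neither depends on $n$.

**Definition 3.** Let $\sigma:V\to S$ assign states to a finite set $V$. A *completion* of $\sigma$ chooses a table for each pair of elements of $V$, and its weight is the product of the weights of these tables. It is *valid* if:

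- **(a)** for every $a\in V$ and every $i$, the cell of $a$ makes $P_i$ true if and only if $a$ has at least $d_i(a)$ $i$-witnesses in $V$;
- **(b)** the neighbour graph on $V$ is an $M$-forest, where $M$ is the set of marked elements.

Write $Z(\sigma)$ for the total weight of the valid completions.

If $V$ is empty, then $Z(\sigma)=1$. If $V$ is nonempty and has no marked element, then $Z(\sigma)=0$.

Otherwise, pick any marked $v$ and put $U=V\setminus\{v\}$. A *star* $\tau$ chooses a table $\tau_u$ for each pair $(v,u)$ with $u\in U$. It determines the neighbours of $v$, the witnesses of $v$, and the elements of which $v$ is a witness. Call $\tau$ *admissible* if (a) holds at $v$ and no neighbour of $v$ is marked. Obtain $\sigma^\tau:U\to S$ from the restriction of $\sigma$ to $U$ by two changes:

- mark every neighbour of $v$;
- whenever $v$ is an $i$-witness of $u$, replace $d_i(u)$ by $\max(d_i(u)-1,0)$.

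**Lemma 3.** *With this notation,*

$$Z(\sigma)=\sum_{\tau\text{ admissible}}Z(\sigma^\tau)\prod_{u\in U}W(\tau_u).\tag{2}$$

*Proof.* A completion of $\sigma$ is a star $\tau$ together with a completion of $\sigma^\tau$, and its weight is the product of their weights. It suffices to show that it is valid exactly when $\tau$ is admissible and the completion of $\sigma^\tau$ is valid.

Condition (a) at $v$ is the first half of admissibility. Now let $u\in U$ have $j$ $i$-witnesses in $U$, and let $e\in\{0,1\}$ indicate whether $v$ is an $i$-witness of $u$. Then

$$j+e\ge d_i(u)\iff j\ge\max(d_i(u)-e,0),$$

so (a) at $u$ says the same thing for $\sigma$ as for $\sigma^\tau$. Finally, by Lemma 2, condition (b) for $\sigma$ is equivalent to the second half of admissibility together with (b) for $\sigma^\tau$. ∎

Renaming elements does not change $Z(\sigma)$. We may therefore write it as $Z(h)$, where the *histogram* $h=(h_s)_{s\in S}$ counts the elements in each state.

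**Lemma 4.** *The values $Z(h)$, for all histograms of at most $n$ elements, can be computed with $n^{O(1)}$ additions and multiplications.*

*Proof.* Proceed by increasing number of elements. Histograms with no marked element are the base cases above. For any other $h$, fix a marked $v$ and let $g$ be the histogram of $U$.

Group the stars in (2) by the matrix $q$, where $q_{s,t}$ counts the elements $u\in U$ with $\sigma(u)=s$ and $\tau_u=t$. As the state of $v$ is fixed, the pair $(s,t)$ determines whether $u$ is a marked neighbour of $v$, whether it is an $i$-witness of $v$, and its new state. Hence $q$ determines whether $\tau$ is admissible, and it determines the histogram $h^q$ of $\sigma^\tau$. Counting the stars with a given matrix yields

$$Z(h)=\sum_{q}Z(h^q)\prod_{s\in S}\left[\binom{g_s}{(q_{s,t})_{t\in T}}\prod_{t\in T}W(t)^{q_{s,t}}\right],\tag{3}$$

where $q$ ranges over the admissible matrices with row sums $g_s$.

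Each $h^q$ has one element fewer than $h$. There are at most $(n+1)^{|S|}$ histograms, and each sum has at most $(n+1)^{|S||T|}$ terms. The multinomial coefficients can be tabulated by Pascal's rule. ∎

We can now prove the main theorem of [1].

**Theorem 1.** *For every $\eta\in\mathbf C^2$, the sentences $\eta\wedge\mathsf{Tree}(R)$ and $\eta\wedge\mathsf{Tree}(R,\mathit{Leaf})$ are domain-liftable, with or without cardinality constraints.*

*Proof.* Conjoin to $\eta$ the $\mathbf C^2$ sentences saying that $R$ is irreflexive and symmetric. For the second axiom, also conjoin $\forall x\,(\mathit{Leaf}(x)\leftrightarrow\exists^{=1}y\,R(x,y))$. Apply Lemma 1. It remains to sum the weights of the models of (1) whose neighbour graph is a tree.

Give each element of $[n]$ a cell satisfying $\alpha$, and mark only the element $1$. Set

$$d_i(a)=\begin{cases}\max(k_i-1,0)&\text{if the cell of }a\text{ satisfies }\psi_i(x,x),\\ k_i&\text{otherwise.}\end{cases}$$

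Then (a) says precisely that the equivalences in (1) hold, and (b) says precisely that the neighbour graph is a tree. So the valid completions are the required models with these cells.

Group the cell assignments by the cell $C$ of the element $1$ and the number $n_D$ of other elements with each cell $D$. These data determine the initial histogram $h^{C,(n_D)}$, and the required sum is

$$\sum_C W(C)\sum_{\sum_D n_D=n-1}\binom{n-1}{(n_D)_D}\,Z\bigl(h^{C,(n_D)}\bigr)\prod_D W(D)^{n_D},\tag{4}$$

where $C$ and $D$ range over the cells satisfying $\alpha$. This sum has polynomially many terms, so Lemma 4 gives the bound on arithmetic operations.

For bit complexity and cardinality constraints, run the same computation with the weights as indeterminates. Every intermediate value is a polynomial in a fixed number of variables, with degree $n^{O(1)}$ and nonnegative integer coefficients. Setting all variables to $1$ shows that the coefficients are at most $2^{n^{O(1)}}$, so the computation takes polynomially many bit operations. As in [5], the exponent of $w(P)$ in a monomial of the result is the number of true atoms of $P$. Discard the monomials that violate a constraint and substitute the weights. ∎

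### 4.2. Directed Rooted Trees

The axiom $\mathsf{DirectedRootedTree}(\mathit{Root},E,\mathit{Leaf})$ says that $E$ is the child-to-parent relation of a rooted tree on the domain. The predicate $\mathit{Root}$ holds only at the root, and $\mathit{Leaf}$ holds exactly at the childless vertices other than the root.

**Theorem 2.** *For every $\eta\in\mathbf C^2$, the sentence $\eta\wedge\mathsf{DirectedRootedTree}(\mathit{Root},E,\mathit{Leaf})$ is domain-liftable, with or without cardinality constraints.*

*Proof.* With $R$ fresh, replace the axiom by the conjunction of $\mathsf{Tree}(R)$ and

$$\begin{aligned}
&\exists^{=1}x\,\mathit{Root}(x),\\
&\forall x\forall y\,\bigl(R(x,y)\leftrightarrow(E(x,y)\vee E(y,x))\bigr),\\
&\forall x\,\bigl(\mathit{Root}(x)\to\neg\exists y\,E(x,y)\bigr),\\
&\forall x\,\bigl(\neg\mathit{Root}(x)\to\exists^{=1}y\,E(x,y)\bigr),\\
&\forall x\,\bigl(\mathit{Leaf}(x)\leftrightarrow(\neg\mathit{Root}(x)\wedge\neg\exists y\,E(y,x))\bigr).
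\end{aligned}$$

Every directed rooted tree satisfies these sentences for exactly one $R$. Conversely, in a model of them the root has no outgoing arc, so its children point to it. If a vertex points to its parent, it has no other outgoing arc, so its children point to it too. By induction on depth, $E$ is the child-to-parent relation. Now apply Theorem 1. ∎

### 4.3. Binary Rooted Ordered Trees

The axiom $\mathsf{BinaryOrderedTree}(\mathit{Root},\mathit{Left},\mathit{Right},\mathit{Leaf})$ describes a full binary ordered tree. Here $\mathit{Left}(x,y)$ and $\mathit{Right}(x,y)$ say that $y$ is the left or right child of $x$. As in the encoding of [1], the root is never a leaf, so there is no model for $n=1$.

**Theorem 3.** *For every $\eta\in\mathbf C^2$, the sentence $\eta\wedge\mathsf{BinaryOrderedTree}(\mathit{Root},\mathit{Left},\mathit{Right},\mathit{Leaf})$ is domain-liftable, with or without cardinality constraints.*

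*Proof.* With $E$ fresh, replace the axiom by the conjunction of $\mathsf{DirectedRootedTree}(\mathit{Root},E,\mathit{Leaf})$ and

$$\begin{aligned}
&\forall x\forall y\,\bigl(E(y,x)\leftrightarrow(\mathit{Left}(x,y)\vee\mathit{Right}(x,y))\bigr),\\
&\forall x\forall y\,\neg\bigl(\mathit{Left}(x,y)\wedge\mathit{Right}(x,y)\bigr),\\
&\forall x\,\bigl(\neg\mathit{Leaf}(x)\to(\exists^{=1}y\,\mathit{Left}(x,y)\wedge\exists^{=1}y\,\mathit{Right}(x,y))\bigr).
\end{aligned}$$

These sentences determine $E$. They say that every child is a left or a right child but not both, and that each non-leaf has one of each. Now apply Theorem 2. ∎

## 5. Applications

### 5.1. Combinatorics on Trees

Two examples show the recurrence at work. In both we use unit weights, exclude loops, and keep only the two symmetric tables, "edge" and "no edge".

**Example 1 (all trees).** With no further conditions, a state is just a mark. Let $F(j,u)$ be the value of $Z$ for $j$ marked and $u$ unmarked elements. Then $F(0,0)=1$, $F(0,u)=0$ for $u>0$, and (3) becomes

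$$F(j,u)=\sum_{i=0}^u\binom ui F(j-1+i,\,u-i)\qquad(j\ge1).$$

This is the classical recurrence behind Cayley's formula [13, 14]. It gives $F(1,n-1)=1,1,3,16$ for $n=1,2,3,4$.

**Example 2 (paths).** Add the sentence $\forall x\,\neg\exists^{\ge3}y\,R(x,y)$. All demands start at $3$, and a demand drops to $2$ when its element is marked by a neighbour. So the first root may take at most two neighbours, and each later root at most one.

Let $Y(j,u)$ be the value of $Z$ for $j$ later roots and $u$ unmarked elements. Then $Y(j,u)=Y(j-1,u)+u\,Y(j,u-1)$, which gives $Y(1,u)=u!$ and $Y(2,u)=(u+1)!$. For $n\ge3$ the model count is

$$(n-1)\,Y(1,n-2)+\binom{n-1}{2}Y(2,n-3)=\frac{n!}{2},$$

the number of labelled paths.

### 5.2. Markov Logic Networks over Trees

The partition function of a Markov logic network with two-variable formulas is the WFOMC of an $\mathbf{FO}^2$ sentence with positive weights [1, Section 5.2]. Theorem 1 therefore computes it under a tree constraint, as in [1].

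Our derivation of (3) and (4) only partitions sets of models and applies distributivity. Both formulas thus hold over any commutative semiring, with integer coefficients read as repeated sums. Over $(\mathbb R_{\ge0},\max,\times)$, the same algorithm computes the largest weight of a model, which is the unnormalized weight of a most probable world.

## 6. Discussion

The earlier proofs need one mechanism for the tree and further reductions for the quantifiers. Here both are handled by (2). Even if those reductions are granted for free, the tree-specific part of our proof is only the mark and Lemma 2. It needs no determinant, no separate treatment of forced edges, no count of disconnected models and no edge count.

Small changes also recover the forest and connectedness axioms of [6].

- **Forests.** Replace "exactly one" by "at most one" in the definition of an $M$-forest. Lemma 2 and its proof are unchanged. When $V$ is nonempty and has no marked element, mark an arbitrary one, which does not affect validity.
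- **Connected graphs.** Let (b) say that every vertex has a path to $M$, and allow $v$ to have marked neighbours. A vertex other than $v$ has a path to $M$ in $G$ exactly when it has a path to $M'$ in $G-v$, and this fact replaces Lemma 2.

We claim a simpler proof, not a faster algorithm. The degree of the polynomial in Lemma 4 grows quickly with the sentence, and we have not implemented the method. The argument also handles only one tree relation, because that relation dictates the order of deletion.

## 7. Conclusion

We proved that $\mathbf C^2$ with one tree axiom is domain-liftable by a single dynamic program that deletes one root at a time. The same argument covers leaves, cardinality constraints, directed rooted trees and binary ordered trees.
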